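# Safe Policy Improvement under Arbitrary Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-confidence policy improvement for non-stationary decision problems has relied on a correct model of how performance changes over time. We show that no such model is needed, and we determine the cost of doing without one. For every sequence of MDPs that the agent does not influence, our algorithm ensures with probability $1-\alpha$ that its total performance over the next $\delta$ episodes is at least that of a given safe policy. The guarantee holds in finite samples and has no slack. In expectation, the algorithm gives up at most $5\sqrt{\kappa\delta/\alpha}$ of the improvement offered by a candidate policy, where $\kappa$ bounds the importance ratios. For large $\delta$, a lower bound shows that this rate is optimal in all three parameters. A variant protects most windows of every sufficiently large length at once.

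## 1 Introduction

Before a learning system replaces a treatment or a recommendation policy, its user wants assurance that the replacement will not make things worse. Safe policy improvement methods give this assurance at a confidence level that the user selects [2, 3, 4]. They assume a stationary Markov decision process (MDP), which patients and customers seldom are.

Chandak et al. [1] formulated the problem for non-stationary MDPs. Their algorithm, SPIN, forecasts performance and deploys a candidate policy when a bootstrap interval favors it. Its guarantee is asymptotic, and requires every policy's performance trend to lie in the span of a known basis. Jumps are excluded, and a wrong basis voids the guarantee. This leads to the question studied here: *Can an algorithm improve on a safe policy, with high confidence of doing no harm, while assuming nothing about how the environment changes over time?*

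Three other lines of work make no assumption on the trend, but none provides this guarantee. Off-policy confidence sequences cover the average of *past* performances [5]. Online learners can combine low regret with a small loss relative to a baseline [6, 7, 8], including with bandit feedback [9, 10] and with high probability [11], and conservative bandits retain a fixed fraction of the baseline's reward [12]. These results bound the *size* of a loss, but allow its *probability* to be one. Finally, Drucker [13] and Qiao and Valiant [14] showed that an arbitrary sequence can be predicted over a randomly chosen window. We borrow their idea of acting at a time the environment cannot anticipate. In their setting, however, the predictor chooses the window, and the optimal squared error decays only logarithmically in the length of the sequence [14].

**Contributions:** We give an algorithm that meets the safety constraint over any window named by the user, for every exogenous sequence of MDPs (Theorem 2). We prove a matching lower bound, so the minimax price of safety is $\Theta(\sqrt{\kappa\delta/\alpha})$ (Theorem 3). The algorithm can also be wrapped around an online learner (Theorem 4), and it extends to windows that are not announced in advance (Theorem 5).

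**Limitations:** The guarantee concerns a sum over a window, and the algorithm switches between the candidate and the safe policy inside that window. As in [1], the non-stationarity must be exogenous. Theorem 1 shows that these restrictions cannot be dropped. The regret bound is informative only when $\delta\gg\kappa/\alpha$, and $\kappa$ can be exponential in the episode length. We report no experiments.

## 2 Notation

A non-stationary MDP is a sequence $M_1,M_2,\dots$ of MDPs with common state and action sets. In episode $i$, the agent deploys a policy $\pi_i$ in $M_i$ for at most $T$ steps and observes a trajectory $H_i$ of states, actions and rewards. Returns $G(H)$ are normalized to $[0,1]$. The *performance* $\rho(\pi,i)$ is the expected return of $\pi$ in $M_i$. We write $(s,t]$ for the episodes $s+1,\dots,t$.

Let $\pi^{\rm safe}$ be the known safe policy. The importance ratio of a policy $\pi$ is
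$$W_\pi(H):=\prod_t \frac{\pi(A^t|S^t)}{\pi^{\rm safe}(A^t|S^t)}.$$
A mixture, which draws one of several policies at the start of an episode, also counts as a policy. Its ratio is the corresponding average.

Let $\pi^c_i$ be the *candidate* policy for episode $i$, and let $\Delta_i:=\rho(\pi_i^c,i)-\rho(\pi^{\rm safe},i)$ be its advantage. The algorithm's *gain* and *regret* on $(s,t]$ are
$$\Gamma_{s,t}:=\sum_{i=s+1}^t\big(\rho(\pi_i,i)-\rho(\pi^{\rm safe},i)\big),\qquad \mathrm{Reg}_{s,t}:=\mathbb E\Big[\sum_{i=s+1}^t\Delta_i-\Gamma_{s,t}\Big].$$

## 3 The Safe Policy Improvement Problem without a Trend Model

**Problem Statement:** After episode $k$, the user specifies a window length $\delta$ and a safety level $1-\alpha$. We require
$$\Pr\Big(\sum_{i=k+1}^{k+\delta}\rho(\pi_i,i)\ \ge\ \sum_{i=k+1}^{k+\delta}\rho(\pi^{\rm safe},i)\Big)\ge 1-\alpha .\tag{1}$$
This is the criterion of mean future performance that SPIN tests [1, Appendix E]. An algorithm that never leaves $\pi^{\rm safe}$ satisfies it, so the goal is to satisfy (1) with the least regret. We make two assumptions throughout.

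**Assumption 1 (Exogeneity).** *The sequence $\{M_i\}$ is fixed in advance. It is otherwise arbitrary and unknown.*

**Assumption 2 (Overlap).** *For a known $\kappa\ge2$, the importance ratio of every candidate lies in $[1/\kappa,\kappa]$.*

Random sequences that do not react to the agent are covered by conditioning. When the $M_i$ are independent, our upper bounds also hold, with the same proofs, for performance averaged over $M_i$ as in [1]. Assumption 2 holds with $\kappa=c^{-T}$ under the full-support condition of [1], in which every action has probability at least $c$.

**Hardness of the Problem:** All our negative results use the following *two-action problem*. Episodes have one step. Action 0 pays $1/2$, and action 1 pays a reward with mean $1/2+\mu_i$, which is Bernoulli unless stated otherwise. The safe policy takes action 1 with probability $p:=1/(2\kappa)$ and is used in the first $k$ episodes. The candidate $\pi^c$ takes action 1 with probability $1/2$.

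**Theorem 1 (Monitoring and exogeneity are necessary).** *Suppose an algorithm satisfies (1) for all exogenous sequences, and that either*

*(a) it fixes $\pi_{k+1},\dots,\pi_{k+\delta}$ at time $k$, or*

*(b) it also satisfies (1) when $M_i$ may depend on $\pi_1,\dots,\pi_{i-1}$.*

*Then, in the stationary two-action problem with $\mu_i\equiv1/4$, it leaves $\pi^{\rm safe}$ during the window with probability at most $4\alpha$.*

Proofs are in the appendix. Part (a) rules out any method that tests once and then commits. With $\delta=1$, it also rules out guarantees for a single episode. What remains is to keep evaluating the candidate inside the window, and to hide the moment of deployment from the environment.

## 4 SPAN: Safe Policy Improvement under Arbitrary Non-Stationarity

SPAN tracks how much the candidate would have gained, and starts deploying it when this amount crosses a random threshold. It has parameters $\epsilon\in(0,1/2]$ and $\bar U>0$, and we set $\eta:=\epsilon/\kappa$.

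**Blinded Performance Estimation:** The distribution of an ordinary importance sampling estimate depends on which policy was deployed, and so on the threshold. We remove this dependence by rejection sampling, a known tool in off-policy evaluation [15]. Let $W:=W_{\pi^c_i}(H_i)$. The trajectory is *kept* with probability $\min(1,W)$ if $\pi^{\rm safe}$ was deployed, and with probability $\min(1,1/W)$ if $\pi_i^c$ was. The *record* of the episode is $H_i$ if it is kept, and is empty otherwise. Define
$$Y_i:=\mathbb 1\{H_i\text{ is kept}\}\,\Big(G(H_i)-\frac12\Big)\frac{W-1}{\min(1,W)}.$$

**Lemma 1 (Blinding).** *Given the past and the candidate, the record has the same distribution whichever of the two policies is deployed. Moreover, $\mathbb E[Y_i]=\Delta_i$, $|Y_i|\le(\kappa-1)/2$, and $\mathbb E[Y_i^2]\le(\kappa-1)/2$.*

**Deployment Probability:** Starting from $X_k=1$, define
$$X_i:=X_{i-1}\big(1+\eta(Y_i-\epsilon)\big),\qquad L_i:=\max_{k\le j\le i}\ln X_j,\qquad v_{i+1}:=X_ie^{-L_i}.$$
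We call $L_i$ the *level*. Before episode $i$, the algorithm draws $B_i\sim\mathrm{Bernoulli}(v_i)$. The probability $v_i$ equals one when $X$ is at its maximum, and decays when the candidate does poorly. Rules of this kind are used to control drawdowns in finance [16].

**Randomized Safety Test:** At time $k$, the algorithm draws $U$ uniformly from $[0,\bar U]$. Episode $i$ is *open* if $L_{i-1}\ge U$. The candidate is deployed if the episode is open and $B_i=1$. Otherwise $\pi^{\rm safe}$ is deployed.

**Candidate Policy Search:** Candidates are *fixed* if $\pi^c_{k+1},\dots,\pi^c_{k+\delta}$ are chosen at time $k$. They may depend on all earlier data, for instance through SPIN's forecasts. No train–test split is needed, so the reuse of test data discussed in [1] causes no error. Candidates are *learned* if $\pi^c_i$ may also depend on the records of earlier episodes in the window.

## 5 The Price of Safety

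When a theorem below prescribes $\epsilon>1/2$, SPAN runs $\pi^{\rm safe}$ throughout the window.

**Theorem 2 (Safety and regret).** *Let the candidates be fixed, and set $\epsilon=\sqrt{\kappa/(\alpha\delta)}$ and $\bar U=3.5/\alpha$. For every sequence of MDPs, every history up to episode $k$, every $t\in(k,k+\delta]$ and every $y\ge0$,*
$$\Pr(\Gamma_{k,t}<-y)\le\alpha\, e^{-y/\sqrt{\kappa\alpha\delta}}\qquad\text{and}\qquad \mathrm{Reg}_{k,t}\le5\sqrt{\kappa\delta/\alpha}.$$

Taking $y=0$ gives (1). The exponential tail shows that safety is not bought by risking a rare, very large loss.

The idea of the proof is as follows. Once episodes are open, $\eta\Gamma$ is at least the subsequent rise of the level, up to a constant and a noise term. A violation therefore needs $U$ to fall just below the final level, which is unlikely because blinding makes the two independent. The difficulty is that the final level is correlated with the noise, and a union bound loses a factor $\ln(1/\alpha)$. We show that this correlation has a favorable sign.

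**Remark:** Run SPAN on consecutive windows, using length $2^j$ and failure probability $\alpha/(2j^2)$ for the $j$th. Then for every $n\ge2$ we have $\Pr(\Gamma_{0,n}\ge0)\ge1-\alpha$ and $\mathrm{Reg}_{0,n}=O(\sqrt{\kappa n/\alpha}\,\ln n)$.

**Optimality:** Confidence usually costs a logarithm of $1/\alpha$. Here the polynomial cost is unavoidable.

**Theorem 3 (Lower bound).** *There is a universal $c_0>0$ such that the following hold in the two-action problem, for all $k\ge0$ and $\kappa\ge2$.*

*(a) Let $\alpha\le1/20$ and $\alpha\delta\ge\kappa^2\ln^2(10\delta)$. Every algorithm that satisfies (1) for all exogenous sequences has $\mathrm{Reg}_{k,k+\delta}\ge c_0\sqrt{\kappa\delta/\alpha}$ on some stationary sequence.*

*(b) Let $\alpha\le1/200$ and $\delta\ge1$. Suppose an algorithm deploys only $\pi^c$ or $\pi^{\rm safe}$, and satisfies the weaker constraint $\Pr(\Gamma_{k,k+\delta}<-0.4\sqrt{\alpha\delta})\le\alpha$ for all exogenous sequences. Then $\mathrm{Reg}_{k,k+\delta}\ge c_0\min\{\delta,\sqrt{\delta/\alpha}\}$ on some stationary sequence.*

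The regret is incurred on a stationary sequence, however large $k$ is. Hence no goodness-of-fit test on past data can remove it. Part (b) shows that, for algorithms which choose between the two policies, the factor $\alpha^{-1/2}$ remains when small losses are tolerated.

For part (a), the obvious adversary removes the advantage at a random time. An algorithm can defend against this by deploying only after an unusually lucky run of rewards. Our adversary therefore *raises* the advantage before removing it, along a curve chosen so that lucky runs carry no first-order evidence.

**Learning Inside the Window:** Learned candidates cost only a logarithmic factor more.

**Theorem 4 (Learned candidates).** *Let $\ell=\ln(7/\alpha)$, $\epsilon=\sqrt{\kappa\ell/(\alpha\delta)}$ and $\bar U=2\ell/\alpha$. With any learned candidates and any sequence of MDPs, SPAN satisfies (1) and $\mathrm{Reg}_{k,k+\delta}\le4\sqrt{\kappa\delta\ell/\alpha}$. For any finite class $\Pi$ of policies satisfying Assumption 2, the candidates can be learned so that*
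$$\mathbb E\sum_{i=k+1}^{k+\delta}\rho(\pi_i,i)\ \ge\ \max_{\pi\in\Pi}\sum_{i=k+1}^{k+\delta}\rho(\pi,i)-2\sqrt{\kappa\delta\ln|\Pi|}-4\sqrt{\kappa\delta\ell/\alpha}.$$

The costs of learning and of safety thus add rather than multiply. We do not know whether the factor $\ell$ is necessary.

## 6 Safety for Windows That Are Not Known in Advance

An auditor may examine a period whose start and length the algorithm never learns. Not every period can be protected, because the candidate may turn bad just as the period begins. We show that almost all long periods can be.

Fix a lifetime $N\ge2$ and $\epsilon\in(0,1/2]$. Compute $L_i$, $v_i$ and $B_i$ from time $0$ without restarts, and let
$$J:=1+\lfloor\log_2N\rfloor,\qquad D:=1+2\ln N,\qquad A:=4JD,\qquad n_0:=\lceil A\kappa/\epsilon^2\rceil .$$
Only the rule for opening episodes changes. Time is divided into *phases*, the first of which has index $0$. A phase of index $j$ that begins after episode $s$ runs as follows.

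1. Set $U=0$ if $j=0$. Otherwise draw a fresh exponential $U$ with mean $2^jA$.
2. An episode $i$ of the phase is open if $L_{i-1}-L_s\ge U$.
3. The phase *succeeds*, and ends, at its first episode $i$ with $L_i-L_s\ge U+A$. The next phase has index $0$.
4. If it has not succeeded after $2^jn_0$ episodes, it ends, and the next phase has index $j+1$.

**Theorem 5 (Unannounced windows).** *With fixed or learned candidates and any sequence of MDPs, $\mathrm{Reg}_{0,N}\le5\epsilon N+\kappa/\epsilon$. Moreover, for every $b\le N$ and all end times $t_0,\dots,t_{b-1}\in[b,N]$,*
$$\sum_{k=0}^{b-1}\Pr(\Gamma_{k,t_k}<0)\le160\,Jn_0=O\big(\kappa\epsilon^{-2}\ln^3N\big).$$

Take $t_k=k+\delta$ for the $\delta$ values of $k$ just below $b$. Then, simultaneously for all $\delta$, guarantee (1) holds for a start time drawn uniformly from any $\delta$ consecutive episodes, with $\alpha=O(\kappa\ln^3N/(\epsilon^2\delta))$. Up to logarithms, this is the relation between $\alpha$, $\delta$ and the per-episode regret in Theorem 2.

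Taking $t_k=b$ gives a second reading. At any time $b$, the expected number of past episodes since which the user has been worse off in total is $O(\kappa\epsilon^{-2}\ln^3N)$.

## 7 Conclusion

Chandak et al. [1] placed two restrictions on the environment: that it changes smoothly and that it is exogenous. For safety over a window, the first can be removed entirely and the second cannot. Removing the first costs $\Theta(\sqrt{\kappa/(\alpha\delta)})$ performance per episode. Trend models remain useful for proposing candidates, and a wrong model no longer compromises safety.

## 8 Broader Impact

Our guarantee concerns expected returns summed over a window. Individual episodes can still be worse than under the safe policy, which matters when episodes correspond to different people. The guarantee also fails if deployments alter later MDPs, as a treatment with lasting effects would.

---

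# Supplementary Material

## A Hardness Results

In the two-action problem, let $\theta$ be the first episode of $(k,k+\delta]$ with $\pi_i\neq\pi^{\rm safe}$, and let $\theta=\infty$ if there is none. The event $\{\theta=t\}$ depends only on the algorithm's own randomness and on data collected by $\pi^{\rm safe}$ before episode $t$. When computing the distribution of $\theta$, we may therefore suppose that $\pi^{\rm safe}$ collects all the data.

**Lemma 2 (First deviation).** *Suppose an algorithm satisfies (1) for all exogenous sequences. If $\mu_i=0$ for all $i\ge c$, then $\Pr(c\le\theta<\infty)\le2\alpha$.*

*Proof.* Let $P$ be the distribution of the run, and let $E:=\{c\le\theta<\infty\}$. Let $P_\pm$ be the distribution when $\mu_i$ is replaced by $\pm\zeta^i$ for $i\ge c$. Both converge to $P$ in total variation as $\zeta\downarrow0$.

On $E$, the gain under $P_\pm$ is $\pm\Sigma_\zeta$, where $\Sigma_\zeta:=\sum_{i=\theta}^{k+\delta}(\pi_i(1)-p)\zeta^i$. Applying (1) to each sign gives $P(E,\Sigma_\zeta\neq0)\le2\alpha+o(1)$. On $E$, the sum $\Sigma_\zeta$ is a nonzero polynomial in $\zeta$, so it is nonzero for all small $\zeta>0$. Dominated convergence completes the proof. ∎

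**Proof of Theorem 1.** (a) The distribution of $\theta$ does not depend on the MDPs after episode $k$. Apply Lemma 2 with $c=k+1$.

(b) Draw independent $r_i\sim\mathrm{Bernoulli}(3/4)$. Let action 1 pay $r_i$ deterministically in $M_i$ for $i\le\theta$, and let it pay $1/2$ afterwards. Averaged over the $r_i$, the time $\theta$ has the same distribution as in the stationary problem. On $\{\theta<\infty\}$, the gain is $(\pi_\theta(1)-p)(r_\theta-1/2)$. Since $\pi_\theta$ is chosen before $r_\theta$ is seen, the gain is negative with conditional probability at least $1/4$. Hence $\Pr(\theta<\infty)\le4\alpha$. ∎

## B Safety Guarantees

We condition on the history up to episode $k$ and renumber episodes so that $k=0$.

### B.1 Preliminary

**Proof of Lemma 1.** Let $P_s$ be the trajectory distribution of $\pi^{\rm safe}$ in $M_i$, so that the candidate's is $W\,dP_s$. Since $W\min(1,1/W)=\min(1,W)$, kept trajectories have sub-probability law $\min(1,W)\,dP_s$ under both policies. Using $\mathbb E_s[W]=1$,
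$$\mathbb E[Y_i]=\mathbb E_s\big[(G-\tfrac12)(W-1)\big]=\Delta_i.$$
Assumption 2 gives $|W-1|/\min(1,W)\le\kappa-1$, which bounds $|Y_i|$. Finally, $\mathbb E|Y_i|\le\frac12\mathbb E_s|W-1|\le1$, so $\mathbb E[Y_i^2]\le(\kappa-1)/2$. ∎

Call the sequence of candidates, coins $B_i$ and records the *shadow process*. It determines $Y_i$, $L_i$, $v_i$ and $\Delta_i$. Let $\mathcal F_i$ be generated by the shadow process through episode $i$ together with $\pi^c_{i+1}$. Define
$$x_i:=\eta(Y_i-\epsilon),\qquad \xi_i:=v_ix_i-\eta B_i\Delta_i.$$
Lemma 1 and $\epsilon\le1/2$ give $|x_i|\le\eta\kappa/2\le1/4$.

**Lemma 3.** *The following hold for the algorithms of Sections 4 and 6.*

1. *The shadow process is independent of the random numbers used to draw thresholds. Given $\mathcal F_{i-1}$, the variables $B_i$ and $Y_i$ are independent. With fixed candidates, $Y_1,Y_2,\dots$ are independent.*
2. *$0\le L_i-L_{i-1}\le\ln(5/4)<1/4$, and $\sum_{s<i\le t}v_ix_i\ge L_t-L_s-1$ for all $s\le t$.*
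3. *$\mathbb E[e^{\xi_i}\mid\mathcal F_{i-1}]\le1$, and hence $\mathbb E[\xi_i\mid\mathcal F_{i-1}]\le0$.*
4. *$\mathbb E[L_t]\ge\eta\,\mathbb E\sum_{i\le t}(\Delta_i-2\epsilon)$.*

*Proof.* (1) Draw the random numbers for the thresholds in advance. They affect episode $i$ only through the choice of the deployed policy. By Lemma 1, given these numbers, the past and $B_i$, the distribution of the record depends only on $M_i$ and $\pi_i^c$. All three claims follow by induction on $i$.

(2) Let $z:=v_i(1+x_i)\le5/4$. Then $v_{i+1}=\min(1,z)$ and $L_i-L_{i-1}=\ln\max(1,z)$. Since $\ln z\le z-1$,
$$L_i-L_{i-1}+v_{i+1}-v_i\le z-v_i=v_ix_i.$$
Sum over $i$ and use $0<v_i\le1$.

(3) We use $e^z\le1+z+z^2$ for $|z|\le1$. Conditionally on $\mathcal F_{i-1}$,
$$\mathbb E e^{\eta v_iY_i}\le\exp\Big(\eta v_i\Delta_i+\eta^2v_i\frac{\kappa-1}2\Big),\qquad \mathbb Ee^{-\eta B_i\Delta_i}\le\exp\big(-\eta v_i\Delta_i+\eta^2v_i\big).$$
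By part 1 the two expectations multiply. The remaining factor is $e^{-\eta v_i\epsilon}=e^{-\eta^2v_i\kappa}$, and $(\kappa+1)/2\le\kappa$.

(4) Conditionally on $\mathcal F_{i-1}$,
$$\mathbb E[x_i^2]\le\eta^2\Big(\frac{\kappa-1}2+2\epsilon+\epsilon^2\Big)\le\eta^2\kappa=\eta\epsilon.$$
The claim follows from $L_t\ge\sum_{i\le t}\ln(1+x_i)\ge\sum_{i\le t}(x_i-x_i^2)$. ∎

Now consider the algorithm of Section 4, and let $o:=\min\{i\ge0:L_i\ge U\}$. If $o>t$, then $\Gamma_{0,t}=0$. The event $\{o\le t\}$ equals $\{L_t\ge U\}$. On this event, Lemma 3(2) gives
$$\eta\Gamma_{0,t}=\sum_{o<i\le t}(v_ix_i-\xi_i)\ \ge\ L_t-U-\ln\frac54-1-\sum_{o<i\le t}\xi_i.\tag{2}$$
The last sum has non-positive expectation, and $L_t-U-5/4<0$ when $o>t$. Therefore $\eta\,\mathbb E\Gamma_{0,t}\ge\mathbb EL_t-\bar U/2-5/4$. By Lemma 3(4),
$$\mathrm{Reg}_{0,t}\le2\epsilon t+\frac\kappa\epsilon\Big(\frac{\bar U}2+\frac54\Big).\tag{3}$$

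### B.2 Proof of Theorem 2

If $\epsilon>1/2$, the gain is zero and the regret is at most $\delta<5\epsilon\delta=5\sqrt{\kappa\delta/\alpha}$. Otherwise, (3) is at most $2\epsilon\delta+3\kappa/(\alpha\epsilon)=5\sqrt{\kappa\delta/\alpha}$. It remains to prove the tail bound.

Let $F_i:=\mathbb E[e^{-L_t}\mid\mathcal F_i]$ for $i\le t$. The level $L_t$ is a non-decreasing function of each $Y_j$, and the $Y_j$ are independent. Hence $F_i$ is a non-increasing function of $Y_1,\dots,Y_i$. Given $\mathcal F_{i-1}$ and $B_i$, the factor $e^{\xi_i}$ is increasing in $Y_i$.

An increasing and a non-increasing function of one random variable have non-positive covariance. Applying this one coordinate at a time, as in the proof of Harris's inequality [17], we get
$$\mathbb E[e^{\xi_i}F_i\mid\mathcal F_{i-1}]\le\mathbb E[e^{\xi_i}\mid\mathcal F_{i-1}]\,F_{i-1}\le F_{i-1}.$$
Thus $F_i\exp(\sum_{j\le i}\xi_j)$ is a supermartingale.

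Fix $U=u$, which leaves the distribution of the shadow process unchanged. Optional stopping gives, on $\{o\le t\}$,
$$\mathbb E\Big[\exp\Big(-L_t+\sum_{o<i\le t}\xi_i\Big)\,\Big|\,\mathcal F_o\Big]\le\mathbb E\big[e^{-L_t}\mid\mathcal F_o\big].$$
Combining this with (2) and Markov's inequality,
$$\Pr(\Gamma_{0,t}<-y\mid U=u)\le e^{-\eta y}\,\mathbb E\big[\mathbb 1\{o\le t\}e^{-\eta\Gamma_{0,t}}\,\big|\,U=u\big]\le\frac{5e}4e^{-\eta y}\,\mathbb E\big[\mathbb 1\{u\le L_t\}e^{u-L_t}\big].$$
The integral of $\mathbb 1\{u\le L_t\}e^{u-L_t}$ over $u\ge0$ is at most $1$. Hence
$$\Pr(\Gamma_{0,t}<-y)\le\frac{5e}{4\bar U}e^{-\eta y}\le\alpha e^{-\eta y},$$
and $\eta=1/\sqrt{\kappa\alpha\delta}$. ∎

### B.3 Proof of Theorem 4

The case $\epsilon>1/2$ is again immediate. Otherwise, (3) is at most $2\epsilon\delta+2\kappa\ell/(\alpha\epsilon)=4\sqrt{\kappa\delta\ell/\alpha}$.

By (2) and $\ln(2/\alpha)+5/4\le\ell$, a violation requires either $\sum_{o<i\le\delta}\xi_i>\ln(2/\alpha)$ or $U\in[L_\delta-\ell,L_\delta]$. The first event has probability at most $\alpha/2$ by Lemma 3(3). The second has probability at most $\ell/\bar U=\alpha/2$ by Lemma 3(1).

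For the last claim we use exponential weights, as in [18]. Let the candidate be the mixture with weights $q_i(\pi)\propto\exp(-\lambda\sum_{j<i}z_j(\pi))$ on $\Pi$. Its ratio is $W=\sum_\pi q_i(\pi)W_\pi\in[1/\kappa,\kappa]$. The losses are
$$z_i(\pi):=\mathbb 1\{H_i\text{ is kept}\}\,\frac{(1-G(H_i))\,W_\pi(H_i)}{\min(1,W(H_i))}\ \ge0.$$
These depend only on the record and the candidate. Given the past, $\mathbb E z_i(\pi)=1-\rho(\pi,i)$ and
$$\mathbb E\sum_\pi q_i(\pi)z_i(\pi)^2\le\mathbb E_s\Big[\frac{\kappa W}{\min(1,W)}\Big]\le2\kappa.$$
For non-negative losses, the regret of exponential weights is at most $\frac{\ln|\Pi|}\lambda+\frac\lambda2\sum_i\sum_\pi q_i(\pi)z_i(\pi)^2$. With $\lambda=\sqrt{\ln|\Pi|/(\kappa\delta)}$, its expectation is at most $2\sqrt{\kappa\delta\ln|\Pi|}$. Adding $\mathrm{Reg}_{0,\delta}$ completes the proof. ∎

## C Proof of the Lower Bound

Let $P$ denote the stationary problem with $\mu_i\equiv\mu$, where $\mu\le1/6$ is chosen below. The candidate's advantage is $(1/2-p)\mu\ge\mu/4$. We will use the bound $\mathrm{KL}\big(\mathrm{Bernoulli}(\frac12)\,\|\,\mathrm{Bernoulli}(\frac12+\mu)\big)\le3\mu^2$.

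### C.1 The shape of the adversary

**Lemma 4.** *For every $\tau>1$, there are a probability mass function $f>0$ on $\{0,1,\dots\}$ and a function $d:\mathbb Z\to\mathbb R$, with $d(j)=-1$ for $j\le0$, such that:*

1. *$\sum_uf(u)\,d(s-u)=0$ for every $s\ge1$;*
2. *$|d|\le\tau^{1/4}$ and $\sum_{j\ge1}d(j)^2\le1.5\tau$;*
3. *$\sum_uuf(u)\le\tau/4$ and $\sum_uf(u)\ln(\tau f(u))\le12$.*

*Proof.* For $a\in(0,1)$, the coefficient of $z^n$ in $(1-z)^{-a}$ is
$$\prod_{l=1}^n\Big(1-\frac{1-a}l\Big)\le(n+1)^{a-1}.\tag{4}$$
Let $r:=1-1/\tau$, and define $f$ and $h$ by
$$\sum_{u\ge0}f(u)z^u=\tau^{-1/4}(1-rz)^{-1/4},\qquad \sum_{j\ge1}h(j)z^{j-1}=\frac{\tau^{1/4}(1-rz)^{1/4}}{1-z}.$$
Set $h(j):=0$ for $j\le0$, and let $d:=h-1$. The product of the two series is $1/(1-z)$. So $\sum_uf(u)h(s-u)=1$ for $s\ge1$, which is part 1.

Write $(1-z)^{1/4}=1-\sum_{m\ge1}b_mz^m$, where $b_m>0$ and $\sum_mb_m=1$. Since $\tau^{1/4}(1-r)^{1/4}=1$, for $j\ge1$ we have
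$$d(j)=\tau^{1/4}\sum_{m\ge j}b_mr^m.$$
The sum $\sum_{m\ge j}b_m$ is the coefficient of $z^{j-1}$ in $(1-z)^{-3/4}$. By (4), $0\le d(j)\le(\tau/j)^{1/4}e^{-j/\tau}$. Hence $\sum_{j\ge1}d(j)^2\le\tau\int_0^\infty y^{-1/2}e^{-2y}dy=\tau\sqrt{\pi/2}$, which gives part 2.

Let $V\sim f$. Its mean is $r/(4(1-r))\le\tau/4$. By (4), $f(u)\le\tau^{-1/4}(u+1)^{-3/4}$, so $\Pr(V+1\le w)\le4(w/\tau)^{1/4}$ for $w>0$. Therefore
$$\mathbb E\ln(\tau f(V))\le\frac34\,\mathbb E\ln\frac\tau{V+1}\le\frac34\int_0^\infty4e^{-y/4}dy=12.\qquad∎$$

### C.2 Proof of Theorem 3(a)

Under $P$, the expected gain of any algorithm is at most $\mu\delta\,P(\theta<\infty)$. So $P(\theta<\infty)\le1/5$ implies a regret of at least $\mu\delta/20$. It suffices to prove $P(\theta<\infty)\le1/5$ for some $\mu$ of order $\sqrt{\kappa/(\alpha\delta)}$. Let $K:=40e^{14}$.

**Case $\alpha>1/K$.** Take $\mu=\frac1{10}\sqrt{\kappa/\delta}$. Compare $P$ with the sequence in which $\mu_i$ drops to $0$ after episode $k$. For data collected by $\pi^{\rm safe}$, the divergence is at most $3p\delta\mu^2=0.015$. By Pinsker's inequality, the total variation distance is below $1/10$. Lemma 2 gives $P(\theta<\infty)\le2\alpha+1/10\le1/5$.

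**Case $\alpha\le1/K$.** Let $\tau:=K\alpha\delta\le\delta$ and $\mu:=\frac16\sqrt{\kappa/\tau}$. The hypothesis gives $\sqrt\tau\ge\kappa\ln(10\delta)$, so $\mu\tau^{1/4}\le1/6$. For each integer $c\le k+\delta$, let $P_c$ be the problem with
$$\mu_i=\mu\,\big(1+d(c-i)\big)\in[0,1/3].$$
Here $\mu_i=0$ for $i\ge c$, so Lemma 2 gives $P_c(c\le\theta<\infty)\le2\alpha$.

Let $I_i$ indicate that action 1 is taken in episode $i$, and let $R_i$ be its reward. Put $\chi_i:=(R_i-\frac12-\mu)/(\frac14-\mu^2)$, so that $|\chi_i|\le3$. The likelihood ratio of $P_c$ to $P$ on the episodes before $t$ is
$$\Lambda_{c,t}=\prod_{1\le i<t}\big(1+\mu\,d(c-i)I_i\chi_i\big).$$
The weights $w_c:=\delta^{-1}e^{-(k+\delta-c)/\delta}$ sum to at most $2$. Therefore
$$4\alpha\ge\sum_cw_cP_c(c\le\theta<\infty)=\mathbb E_P\Big[\mathbb 1\{\theta<\infty\}\sum_{u\ge0}w_{\theta-u}\Lambda_{\theta-u,\theta}\Big].\tag{5}$$

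Fix $t\in(k,k+\delta]$, and apply $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to each factor of $\Lambda_{t-u,t}$. When we average over $u\sim f$, the linear terms cancel exactly by Lemma 4(1). This leaves
$$\sum_uf(u)\ln\Lambda_{t-u,t}\ge-9\mu^2Z_t,\quad\text{where}\quad Z_t:=\sum_{1\le i<t}I_i\,g(t-i),\quad g(s):=\sum_uf(u)d(s-u)^2.$$
This bound holds whatever rewards were observed. Since $w_{t-u}\ge\delta^{-1}e^{-1-u/\delta}$, Jensen's inequality and Lemma 4(3) give
$$\ln\sum_uw_{t-u}\Lambda_{t-u,t}\ge\sum_uf(u)\ln\frac{w_{t-u}\Lambda_{t-u,t}}{f(u)}\ge\ln\frac\tau\delta-1-\frac14-12-9\mu^2Z_t.\tag{6}$$

It remains to bound $Z_t$. By Lemma 4, $g\le\sqrt\tau$ and $\sum_{s\ge1}g(s)\le\tau/4+1.5\tau\le2\tau$. The $I_i$ are independent $\mathrm{Bernoulli}(p)$ variables, and $e^z-1\le2z$ on $[0,1]$. Hence
$$\mathbb E_P\,e^{Z_t/\sqrt\tau}\le\exp(4p\sqrt\tau)=\exp(2\sqrt\tau/\kappa).$$
By Markov's inequality and a union bound, with probability at least $9/10$ every $t$ in the window satisfies
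$$Z_t\le2\tau/\kappa+\sqrt\tau\ln(10\delta)\le3\tau/\kappa.$$
On this event $9\mu^2Z_t\le3/4$. By (6), the inner sum in (5) is then at least $e^{-14}\tau/\delta=40\alpha$. Thus $4\alpha\ge40\alpha\,(P(\theta<\infty)-1/10)$, which gives $P(\theta<\infty)\le1/5$. ∎

### C.3 Proof of Theorem 3(b)

Let $\tau:=\lceil100\alpha\delta\rceil$ and $\mu:=1/(40\sqrt\tau)$. Under $P$, let $r_i$ be the reward that action 1 would pay in episode $i$. Let $n(c)$ count the deployments of $\pi^c$ in $(k,c]$. Let $S_m$ be the sum of $r_i-1/2$ over the first $m$ deployments, continued with independent copies if there are fewer than $m$. Each decision precedes the corresponding $r_i$, so $S_m$ is a random walk with independent steps.

For each $c$ in the window, consider the exogenous sequence in which action 1 pays $r_i$ deterministically up to episode $c$, and pays $1/2$ afterwards. The gain on this sequence is $(1/2-p)S_{n(c)}$. Averaging the constraint over the $r_i$ and summing over $c$,
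$$\sum_cP\big((1/2-p)S_{n(c)}<-0.4\sqrt{\alpha\delta}\big)\le\alpha\delta.\tag{7}$$

For the symmetric walk, the Paley–Zygmund inequality gives $\Pr(S_m\le-\sqrt m/4)\ge3/32$. For $m\le\tau$, Pinsker's inequality shows that the drift changes this probability by at most $1/32$. For $m\ge\tau/2$, the event $S_m\le-\sqrt m/4$ implies $(1/2-p)S_m<-0.4\sqrt{\alpha\delta}$.

Suppose that $P(n(k+\delta)<\tau)\le1/32$. Then each integer $m\in[\tau/2,\tau]$ contributes at least $1/32$ to the left side of (7), through the episode $c$ of the $m$th deployment. The total is at least $\tau/64>\alpha\delta$, a contradiction.

So with probability above $1/32$, there are at most $\tau-1\le\delta/2$ deployments. The regret is therefore at least $\mu\delta/256$, which is of order $\min\{\delta,\sqrt{\delta/\alpha}\}$. ∎

## D Proof of Theorem 5

### D.1 Regret

Whether an episode is open is decided before it is run. By Lemma 3(3), $\eta\,\mathbb E\Gamma_{0,N}\ge\mathbb E\sum_{i\text{ open}}v_ix_i$.

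Episodes that are not open occur only at the start of phases of index $j\ge1$. In each such phase, the level rises by at most $U+1/4$ during these episodes, and at most one new maximal interval of open episodes begins. Applying Lemma 3(2) to each maximal interval,
$$\sum_{i\text{ open}}v_ix_i\ge L_N-1-\sum_{\text{phases with }j\ge1}(U+5/4).$$
Thresholds are fresh, so in expectation each term $U+5/4$ may be replaced by $2^jA+5/4\le1.5\cdot2^jA$. A phase of index $j\ge1$ directly follows a phase of $2^{j-1}n_0$ episodes, so $\sum2^j\le2N/n_0$. The last sum thus has expectation at most $3AN/n_0\le3\eta\epsilon N$. Lemma 3(4) now gives $\mathrm{Reg}_{0,N}\le5\epsilon N+\kappa/\epsilon$.

### D.2 A sufficient condition for safety

By Lemma 3(3) and Ville's maximal inequality, with probability at least $1-1/N$ we have $\sum_{s<i\le t}\xi_i\le2\ln N$ for all $s<t\le N$. Failure of this event adds at most $1$ to the sum in the theorem. On this event, every interval $(s,t]$ of open episodes satisfies
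$$\eta\Gamma_{s,t}\ge L_t-L_s-D.$$

Call time $0$ and the success times *resets*. A *cycle* consists of the phases from one reset to the next, and it has at most $J$ phases. The open episodes of a phase form an interval, which we call its *stretch*. Over the stretch of a successful phase, the level rises by at least $A-1/4$.

Suppose $(k,t]$ contains exactly $m\ge1$ entire successful stretches. Then it meets at most $m+2\le3m$ cycles, and so
$$\eta\Gamma_{k,t}\ge m(A-1/4)-3mJD>0.$$
It therefore suffices to bound $\sum_{k<b}\Pr(E_k)$, where $E_k$ is the event that $(k,t_k]$ contains an open episode but no entire successful stretch.

### D.3 Counting unsafe start times

Condition on the shadow process. By Lemma 3(1), $L$ is now a fixed sequence and the thresholds keep their distributions.

After a reset at $s$, phase $j$ is planned to occupy $(s+(2^j-1)n_0,\ s+(2^{j+1}-1)n_0]$. Let $j_s(i)$ be the index of the planned phase containing episode $i$. Let $U_j$ be the threshold of phase $j$, and let $\ell_j(t)$ be the rise of $L$ over the part of that planned phase up to time $t$. The cycle has no success by time $t$ exactly when $U_j>\ell_j(t)-A$ for all $j$. This has probability
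$$q_s(t)=\mathbb 1\{\ell_0(t)<A\}\prod_{j\ge1}\exp\Big(-\frac{(\ell_j(t)-A)^+}{2^jA}\Big).$$
There is exactly one last reset in $[0,b]$, so
$$\sum_{s\le b}\Pr(s\text{ is a reset})\,q_s(b)=1.\tag{8}$$

Define $\Psi_s(t',t):=\sum_{t'<i\le t}(L_i-L_{i-1})/(2^{j_s(i)}A)$, with empty sums equal to zero. Since $\sum_{j\ge0}2^{-j}=2$,
$$\mathbb 1\{\ell_0(t)<A\}\,e^{-\Psi_s(s,t)}\le q_s(t)\le e^{2-\Psi_s(s,t)}.\tag{9}$$
We also use the bounded hazard rate of the exponential distribution, as in the analysis of noisy thresholds in differential privacy [19]. For $j\ge1$ and any $z\ge0$,
$$\Pr(U_j\le z\mid U_j>z-A)\le2^{-j}.\tag{10}$$

For a start time $k<b$, let $s$ be the last reset in $[0,k]$, and let $j:=j_s(k+1)$.

**Start times with $j=0$.** On $E_k$ there is at most one reset in $(k,b]$, so $s$ is one of the last two resets in $[0,b]$. Since $k-s<n_0$, there are at most $2n_0$ such start times.

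**Start times with $j\ge1$.** Fix $s$ and $k$, and condition on a reset at $s$. Phase $0$ must fail for $s$ to be the last reset in $[0,k]$, so we may assume $\ell_0(b)<A$. Then (9) gives $e^{-\Psi_s(s,b)}\le q_s(b)$. There are two ways in which $s$ can be the last reset in $[0,k]$ while $E_k$ occurs.

*(i) The cycle has no success by time $t_k$.* Some phase $j'\ge j$ has an open episode by then, so $U_{j'}\le\ell_{j'}(t_k)$. By (10) and the independence of the thresholds, this case has probability at most
$$\sum_{j'\ge j}2^{-j'}q_s(t_k)\le2\cdot2^{-j}q_s(b).$$

*(ii) The cycle succeeds at some $s'\in(k,t_k]$.* Its successful stretch is not contained in $(k,t_k]$, so the stretch includes episodes $k$ and $k+1$. Hence it belongs to phase $j$, and $U_j\le\ell_j(k)$. By (9) and (10), the probability that $U_j\le\ell_j(k)$ with no success by time $k$ is at most $2^{-j}e^{2-\Psi_s(s,k)}$.

On $E_k$, the next cycle has no success by time $b$. Given $s'$, this has probability at most
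$$e^{2-\Psi_{s'}(s',b)}\le e^{2-\Psi_s(s',b)},$$
because $j_{s'}(i)\le j_s(i)$. Moreover $L_{s'}-L_k\le A+1/4$, so $\Psi_s(k,s')\le1$. Multiplying the two bounds, this case has probability at most
$$2^{-j}e^{5-\Psi_s(s,b)}\le e^52^{-j}q_s(b).$$

For each $s$ and $j$, at most $2^jn_0$ start times $k$ have $j_s(k+1)=j$. Summing over $k$, $j$ and $s$, and using (8), the start times with $j\ge1$ contribute at most $(2+e^5)Jn_0$. Altogether,
$$\sum_{k<b}\Pr(\Gamma_{k,t_k}<0)\le1+2n_0+(2+e^5)Jn_0\le160\,Jn_0.\qquad∎$$
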